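# The Price of an Unfunded Resource in Stochastic Direct Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal budget allocation often gives nothing to some resource. We ask what this costs a direct search method that observes only noisy total returns. Achddou, Cappé and Garivier proved a regret bound of order $T^{2/3}$ for two such methods when the optimum is interior. We show that, up to logarithmic factors, both methods have regret $\sqrt T$ in that case, but $T^{3/4}$ from almost every starting point when one resource is strictly unprofitable and two others are funded. Reallocating the samples repairs this only in part: with the usual halving of the step size, the best achievable exponent is exactly $3/5$. Changing the poll removes the cost entirely. We give a feasible descent method, which needs no knowledge of the curvature, with regret $\tilde O(d\sqrt T)$ on every $d$-dimensional polytope, wherever the optimum lies. The polytope enters only through the logarithm of its number of facets. For fixed conditioning this rate is optimal, and it improves on the $\tilde O(d^{3/2}\sqrt T)$ bounds available for boundary optima.

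## 1 Introduction

### 1.1 Motivation: Unfunded Resources

In blind resource allocation (Achddou et al., 2024), an advertiser splits a daily budget among $d+1$ subdivisions of a campaign and sees only a noisy total return. Direct search suits this task. It tries transfers of a given size, keeps those that bring a significant improvement, and reduces the size when none does. It never leaves the feasible set, its iterates improve with high probability, and it can start from the allocation currently in use.

The existing regret analysis requires every subdivision to be funded at the optimum. Yet discovering that a subdivision deserves no budget is one of the purposes of the exercise. Such an instance even looks easier, since the poor subdivision is quickly recognized and a smaller problem remains. We show that for direct search it is much harder, and we identify which part of the method is responsible.

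### 1.2 Model

The domain is a polytope with nonempty interior,
$$\mathcal D=\{x\in\mathbb R^d:\ \nu_i^\top x\le b_i,\ i=1,\dots,m\},\qquad \|\nu_i\|=1 .$$
At time $t$ the learner evaluates a point $y_t\in\mathcal D$ and observes $f(y_t)+\epsilon_t$. The $\epsilon_t$ are i.i.d., centered and $\sigma$-subgaussian, with $\sigma>0$ known.

**Assumption 1.** On $\mathcal D$, the function $f$ is $a$-strongly convex and its gradient is $\beta$-Lipschitz.

Let $x_\star$ be the minimizer, $g_\star=\nabla f(x_\star)$, and $B=\max_{\mathcal D}\|\nabla f\|$. We call $\Delta(y)=f(y)-f(x_\star)$ the *cost* of evaluating $y$, and $U$ denotes an upper bound on $\Delta$. The regret is
$$R_T=\sum_{t=1}^T\Delta(y_t).$$
For resource allocation, $\mathcal D$ is the simplex of $\mathbb R^{d+1}$, viewed inside its affine hull, and $x^{(i)}$ is the share of resource $i$.

### 1.3 Related Works

Direct search under linear constraints was developed by Lewis and Torczon (2000) and Kolda et al. (2006). The latter bound stationarity by the step size and also allow steps to be shortened at the boundary. Without noise or constraints, Dolan et al. (2003) bound the distance to the optimum by the step size, and Dodangeh and Vicente (2016) and Konečný and Richtárik (2014) obtain linear rates for strongly convex functions. Our warm-up adapts their count of successful iterations. Work on stochastic direct search mostly concerns stationarity and sample complexity (Dzahini et al., 2025; Ding et al., 2026).

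The closest work is that of Achddou et al. (2024). They introduce FDS-Plan and FDS-Seq and bound their regret by $O((T\log T)^{2/3})$ for interior optima. They expect boundary optima to be harmless in practice, doubt that their algorithms reach $\sqrt T$, and ask whether another allocation of the samples would.

In bandit convex optimization, Shamir (2013) proves a lower bound of order $\min(T,d\sqrt T)$ for the quadratics $\frac12\|x-x_\star\|^2$ under standard Gaussian noise. For smooth and strongly convex losses, Hazan and Levy (2014) obtain $\tilde O(d^{3/2}\sqrt T)$. Ito (2020) obtains $\tilde O(d\sqrt T)$ when the optimum is interior and $\tilde O(d^{3/2}\sqrt T)$ otherwise. Akhavan et al. (2020) allow infeasible evaluations. The rate $\tilde O(d^{3/2}\sqrt T)$ is now available without curvature assumptions (Fokkema et al., 2024; Bakhtiari et al., 2026), and in that generality $d\sqrt T$ is impossible (Rajaraman and Han, 2026). We know of no earlier $\tilde O(d\sqrt T)$ bound for the model of Section 1.2 that covers boundary optima.

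Our last algorithm borrows several ideas. Fitting a linear model to propose a trial point is standard in direct search (Custódio and Vicente, 2007) and in feasible trust-region methods (Hough and Roberts, 2022). We also use exploration along an inscribed ellipsoid (Abernethy et al., 2008), Gaussian smoothing (Nesterov and Spokoiny, 2017) and phased elimination (Lattimore et al., 2020). Lemma 5 is a penalized form of the decomposition of John (1948), related to the mean width bound of Barthe (1998).

### 1.4 Contribution

We establish the following regret rates for boundary optima, up to logarithmic factors.

| What may be changed | Rate | Result |
|---|---|---|
| Nothing (FDS-Plan, FDS-Seq) | $T^{3/4}$ | Theorem 2 |
| Sample sizes and acceptance rule, with $1/\theta$ an integer | $T^{3/5}$ | Theorem 3 |
| The poll as well | $d\sqrt T$ | Theorem 4 |

Here $\theta$ is the factor by which the step size shrinks. We prove upper and lower bounds for the first two rows. The third row matches Shamir's lower bound. Theorem 1 shows that the original algorithms already achieve $\sqrt{T\log T}$ for interior optima, so the loss is entirely due to the boundary.

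Section 2 describes the algorithms. Section 3 states the results and the main steps of their proofs, which are given in full in the supplementary material.

## 2 Algorithms

### 2.1 Description of the Algorithms

Feasible direct search has parameters $x_0\in\mathcal D$, $\alpha_0>0$, $\theta\in(0,1)$, a forcing function $\rho(\alpha)=c\alpha^2$, and a finite set $\mathbb D$ of unit vectors. Iteration $k$ tests in turn the *feasible* points $x_k+\alpha_kv$, $v\in\mathbb D$. A point is accepted if the difference $\hat D$ between the empirical means at $x_k$ and at that point is at least $\rho(\alpha_k)$. The first accepted point becomes the next iterate. If none is accepted, the iteration is unsuccessful and the step size is multiplied by $\theta$.

The iterations with step size $s_j=\alpha_0\theta^j$ form *stage* $j$. We write $z_j$ for the iterate at the unsuccessful iteration that ends this stage. As usual, the directions must conform to the nearby constraints.

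**Assumption 2.** For all $x\in\mathcal D$ and $\alpha>0$, the cone
$$\mathcal T(x,\alpha)=\{w:\ \nu_i^\top w\le0\text{ whenever }b_i-\nu_i^\top x\le\alpha\}$$
is generated by the elements of $\mathbb D$ that it contains.

Let $N_k=\lceil32\sigma^2\log(2/\delta)/\rho(\alpha_k)^2\rceil$. The first two algorithms below are those of Achddou et al., with their values of $\delta$.

**FDS-Plan** takes $\delta=T^{-4/3}$ and draws $N_k$ samples at $x_k$ and at each tested point.

**FDS-Seq** takes $\delta=T^{-10/3}$ and samples whichever of the two compared points has fewer observations in the current iteration. With $n_0$ and $n_v$ the two counts, a test stops when both reach $N_k$, or when
$$|\hat D-\rho(\alpha_k)|\ \ge\ w:=\sqrt{2\sigma^2\log(1/\delta)\,(1/n_0+1/n_v)} .$$
This inequality is printed reversed in their Condition 1. We follow their explanation and their proofs.

**FDS-Cap** is FDS-Plan with $\rho(\alpha)=c\max(\alpha,\tau)^2$, where $\tau=(\log T/T)^{1/5}$. Its sample sizes stop growing while its step size keeps shrinking. For the two previous algorithms we set $\tau=0$.

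The fourth algorithm keeps the sufficient decrease test and the step size update, but uses no set $\mathbb D$. A fixed set can be very large: a pyramid over a cube has $2d-1$ facets, and Assumption 2 requires the $2^{d-1}$ edge directions at its apex. Instead, we poll random feasible points, fit a slope, and cut away the part of the neighborhood that is visibly worse than the iterate. More precise polls then take place in what remains. We write $\mathcal B(x,\alpha)$ for the closed Euclidean ball.

> **FDS-Cut.** Choose $x_0\in\mathcal D$ and $c>0$. Set $\rho(\alpha)=c\alpha^2$, $\alpha_0=\sqrt{U/c}$, $\theta=1/2$ and $\delta=T^{-2}$. An iteration at $x$ with step size $\alpha=s_j$ runs as follows.
>
> 1. Set $P_{2j}=\mathcal D$. For $l=2j,\dots,0$, set $\eta_l=2^l\rho(\alpha)$ and $\hat g_l=\mathrm{Poll}(P_l,x,\alpha,\eta_l)$. If $l\ge1$, set $P_{l-1}=\{y\in P_l:\ \hat g_l^\top(y-x)\le\eta_l/4\}$.
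> 2. Let $\hat y$ minimize $\hat g_0^\top y$ over $P_0\cap\mathcal B(x,\alpha)$.
> 3. Test $\hat y$ against $x$ as in FDS-Plan. Move to $\hat y$ if it is accepted, and halve the step size otherwise.

> **Poll**$(P,x,\alpha,\eta)$, for $P=\{y:\nu_i^\top y\le b_i,\ i\le m'\}$.
>
> 1. Over points $z$ and symmetric matrices $A\succ0$, solve the convex program
> $$\max\ \log\det A-\frac d{\alpha^2}\big(\|z-x\|^2+\|A\|_F^2\big)\quad\text{s.t.}\quad \nu_i^\top z+\|A\nu_i\|\le b_i\ \text{ for all }i.\tag{1}$$
> 2. Let $\mathcal V$ consist of the vectors $A\nu_i/\|A\nu_i\|$ and an orthonormal eigenbasis of $A$. Write $|e|_{\mathcal V}=\max_{u\in\mathcal V}|u^\top e|$.
> 3. Set $\omega=4\sqrt{\log((m'+d)/\delta)}$ and $N=\lceil(64d\omega^3)^2(1+\sigma^2/\eta^2)\rceil$. Draw independent $G_1,\dots,G_N\sim\mathcal N(0,I_d)$.
> 4. If $|G_n|_{\mathcal V}\le\omega$, evaluate $z+AG_n/\omega$ and $z-AG_n/\omega$, and let $Y_n$ be half of the first observation minus half of the second. Otherwise evaluate nothing and set $Y_n=0$.
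> 5. Return $\hat g=\omega A^{-1}\frac1N\sum_nY_nG_n$.

### 2.2 Illustration

Our lower bounds concern the following situation.

**Assumption 3.** The domain is the simplex, $d\ge2$, and $\mathbb D=\{(e_i-e_l)/\sqrt2:\ i\ne l\}$. Resources 2 and 3 are funded at $x_\star$, and $\mu:=g_\star^\top(e_1-e_2)>0$.

These directions satisfy Assumption 2, since any vector with zero sum is a sum of transfers from its negative to its positive coordinates. By optimality, $g_\star^\top(e_i-e_2)\ge0$ for every $i$, with equality for funded resources. Hence $x_\star^{(1)}=0$ and
$$\Delta(y)\ge g_\star^\top(y-x_\star)\ge\mu\,y^{(1)}\qquad\text{for all }y\in\mathcal D.\tag{2}$$

With its parameters as printed, the three-resource illustration of Achddou et al. is such an instance. After relabeling, its returns are $\log(1+2x^{(i)})/\log3$, weighted by $0.45$, $1$ and $0.95$. The optimum is $(0,41/78,37/78)$, where the marginal returns are proportional to $0.9$, $0.975$ and $0.975$.

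Start from the uniform allocation with transfers of size $1/4$, and take $\theta=1/2$. If each stage removes as much as it can from resource 1, the share left there is $1/12,\ 1/12,\ 1/48,\ 1/48,\dots$ This remainder is always at least a third of the current transfer size. It cannot be removed, because one more transfer would be infeasible. Meanwhile, comparing resources 2 and 3 at step size $\alpha$ takes about $\alpha^{-4}$ samples, and each of them pays about $\alpha$ for the remainder. This is the source of the exponent $3/4$.

## 3 Regret Analysis

Let $\gamma$ be the smallest nonzero value of $|g_\star^\top v|$ for $v\in\mathbb D$, with $\gamma=1$ if $g_\star=0$. In Sections 3.1 to 3.3, the constants in upper bounds depend only on $\mathcal D,\mathbb D,a,\beta,B,\gamma,\sigma,\alpha_0,\theta$ and $c$. We denote them by $C$. The constants in lower bounds may also depend on $f$ and $x_0$.

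### 3.1 Warm-up: the Interior Case

**Theorem 1.** *Under Assumptions 1 and 2, if $g_\star=0$, and in particular if $x_\star$ is interior, FDS-Plan and FDS-Seq satisfy $\mathbb E[R_T]=O(\sqrt{T\log T})$.*

The constant does not depend on the distance from $x_\star$ to the boundary.

#### 3.1.1 Elements of Proof

Lemmas 1 to 3 apply to the first $T$ evaluations of FDS-Plan, FDS-Seq and FDS-Cap. We write $D$ for the true decrease from the iterate to a tested point.

**Lemma 1.** *There is an event $\mathcal E$ of probability $1-O(T^{-1/2})$ on which every completed test satisfies*
$$\text{accepted}\ \Rightarrow\ D\ge\rho(\alpha_k)/3,\qquad\text{rejected}\ \Rightarrow\ D\le2\rho(\alpha_k).\tag{3}$$
*On $\mathcal E$, a test of FDS-Seq that stops early also satisfies $w\le50|D-\rho(\alpha_k)|$.*

**Lemma 2.** *On $\mathcal E$, if $s_j\ge\tau$, then $\Delta(z_j)\le C(s_j^2+\|g_\star\|s_j)$.*

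When $g_\star=0$, the gap at the start of a stage is thus comparable to the decrease required of a single move. Each stage then has a bounded number of iterations, and the regret is a geometric sum. Appendix A gives the details.

### 3.2 The Boundary Case

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for both FDS-Plan and FDS-Seq.*

*(a) Wherever $x_\star$ lies, $\mathbb E[R_T]=O(T^{3/4}(\log T)^{1/4})$.*

*(b) Under Assumption 3, for every $\alpha_0,\theta,c$ and Lebesgue-almost every $x_0$, we have $\mathbb E[R_T]=\Omega(T^{3/4}/\log^2T)$.*

Part (b) holds for each fixed function satisfying the assumptions, at all large horizons.

#### 3.2.1 Elements of Proof

Call a direction *descending*, *neutral* or *ascending* when $g_\star^\top v$ is negative, zero or positive. Near the optimum, descending moves make progress of first order in the step size and neutral moves make progress of second order. Counting them separately gives the next lemma.

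**Lemma 3.** *Suppose $g_\star\ne0$. There is a constant $j_0$ such that, for large $T$ and on $\mathcal E$:*

1. *if $j\ge j_0$ and $s_j\ge\tau$, no descending step of size $s_j$ is feasible at $z_j$, and $\|z_j-x_\star\|\le Cs_j$;*
2. *each evaluation in stage $j$ costs at most $C(s_j+\tau^2)$;*
3. *each stage with $s_j\ge\tau^2$ has at most $C$ iterations.*

By the first item, the remainder on the unfunded resource, measured in units of the transfer size, evolves under the map $S(\xi)=\xi/\theta\bmod1$. This map generates expansions in base $1/\theta$. A density bound that goes back to Rényi (1957) keeps its orbits away from zero.

**Lemma 4.** *For almost every $\xi\in[0,1)$, we have $\inf_{n\ge0}(n+1)^2S^n(\xi)>0$.*

The proof is completed in Appendix B.

### 3.3 The Best Allocation of Samples

We now keep the geometry of the search and leave its statistical decisions free. During iteration $k$, a *sampling scheme* may evaluate $x_k$ and the feasible points $x_k+\alpha_kv$, adaptively and any number of times. It ends the iteration by moving to one of these points or by multiplying the step size by $\theta$.

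Its decisions may be randomized and may depend on $T$ and on all its past actions. They depend on the data only through differences between observations from the same iteration, current or past. This expresses that the method works by local comparisons. FDS-Plan, FDS-Seq and FDS-Cap are sampling schemes.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Wherever $x_\star$ lies, FDS-Cap satisfies $\mathbb E[R_T]=O(T^{3/5}(\log T)^{2/5})$.*

*(b) Suppose that Assumption 3 holds, that $1/\theta$ is an integer, and that the noise is $\mathcal N(0,\sigma^2)$. Set $\eta=(T\log^2T)^{-1/5}$ and*
$$f_\pm=f\pm\psi,\qquad\psi(y)=\frac a2\,\eta^2\sin\frac{y^{(2)}-x_\star^{(2)}}{\eta}.$$
*For almost every $x_0$ there is $c_1>0$ such that, for all large $T$, every sampling scheme has expected regret at least $c_1T^{3/5}(\log T)^{-4/5}$ on $f_+$ or on $f_-$.*

The functions $f_\pm$ satisfy Assumption 1 with constants $a/2$ and $2\beta$. Suppose resource 1 is the only unfunded resource of $f$. By continuity of the minimizer, the same holds for $f_\pm$ at large $T$, with $\gamma$ bounded below. Part (a) then applies to $f_\pm$ with a constant independent of $T$, so the two bounds match up to logarithms.

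#### 3.3.1 Elements of Proof

FDS-Cap pays about $\tau^{-3}$ to come within distance $O(\tau)$ of the optimum. It then reduces the remainder with tests of fixed length, until each evaluation costs $O(\tau^2)$.

For the lower bound, a comparison at step size $\alpha$ carries information of order $\eta^2\min(\alpha,\eta)^2\le\eta^3\alpha$ about the sign in $f_\pm$. Because of the remainder, it costs about $\alpha$. Learning the sign therefore costs about $\eta^{-3}$ at every step size, while ignoring it costs $T\eta^2$. Appendix C makes this precise.

### 3.4 Optimal Regret on Every Polytope

**Theorem 4.** *Let Assumption 1 hold, let $T\ge2$, and set*
$$\Gamma=\frac{(\beta+c)^2}{ac},\qquad\Lambda=\log\big(mT(1+U/\sigma)\big).$$
*FDS-Cut evaluates only points of $\mathcal D$. With probability at least $1-3/T$, each of its moves up to time $T$ decreases $f$, and*
$$R_T\le C_0\Big(\Gamma^{3/2}\Lambda^2\,\sigma d\sqrt T+\Gamma^2\Lambda^4\,Ud^2\Big),$$
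*where $C_0$ is a universal constant.*

The algorithm uses neither $a$ nor $\beta$. Taking $c$ of the order of $\beta$ makes $\Gamma$ of the order of $\beta/a$. The bound involves no cosine measure, no angle between facets and no nondegeneracy condition.

Since $R_T\le UT$ and $\min(T,d^2)\le d\sqrt T$, the expected regret is $\tilde O(d\sqrt T)$ at every horizon, for fixed $\Gamma$, $U$ and $\sigma$. The minimizers in Shamir's lower bound lie in the cube $[-d^{-1/2},d^{-1/2}]^d$, on which his functions have bounded range. The rate is therefore optimal in both $d$ and $T$, up to logarithms.

#### 3.4.1 Elements of Proof

Let $P$ be a polytope with nonempty interior, let $x\in P$, and put $Q=P\cap\mathcal B(x,\alpha)$. The main geometric fact is that one norm controls both feasibility and estimation error.

**Lemma 5.** *The solution of (1) satisfies, for every $e\in\mathbb R^d$:*

1. *if $|e|_{\mathcal V}\le1$, then $z+Ae\in Q$;*
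2. *$|e^\top A^{-1}(y-x)|\le4d\,|e|_{\mathcal V}$ for all $y\in Q$.*

A Gaussian vector has Euclidean norm about $\sqrt d$, but its norm $|\cdot|_{\mathcal V}$ is only logarithmic. The poll can thus reach about $\sqrt d/\omega$ times farther than the inscribed ellipsoid and remain feasible. This saves the factor $\sqrt d$.

**Lemma 6.** *Suppose $P\subset\mathcal D$ and $\delta\le1/4$. Let $g=\nabla f(x)$ and $W=\max_{y\in Q}|g^\top(y-x)|$. With probability at least $1-\delta^7$, the output of Poll satisfies*
$$\max_{y\in Q}|(\hat g-g)^\top(y-x)|\le(W+\eta)/8+2\beta\alpha^2 .$$

The curvature term carries no factor of $d$. Applying this lemma after each cut shows that the long polls take place at cheap points, and that an unsuccessful iteration certifies a gap of order $\alpha^2$ even at the boundary. The term $\|g_\star\|s_j$ of Lemma 2 has disappeared. The full argument is in Appendix D.

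## 4 Conclusion

An unfunded resource raises the regret exponent of feasible direct search from $1/2$ to $3/4$. The cause is a remainder of budget that is too small to move and is paid for at every sample. Better sampling lowers the exponent to $3/5$, and a poll adapted to the domain gives the optimal rate $d\sqrt T$.

Two limitations remain. The lower bound for all sampling schemes is proved only when $1/\theta$ is an integer. Theorem 4 has conservative numerical constants, and its leading term improves on the general convex rate only when $\Gamma$ is small compared with $d^{1/3}$. We leave open the best dependence on conditioning for a feasible descent method.

## References

- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. *COLT*, 2008.
- J. Achddou, O. Cappé, A. Garivier. Stochastic direct search methods for blind resource allocation. *TMLR*, 2024. arXiv:2210.05222.
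- A. Akhavan, M. Pontil, A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- F. Barthe. An extremal property of the mean width of the simplex. *Math. Ann.*, 1998.
- J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.
- A. L. Custódio, L. N. Vicente. Using sampling and simplex derivatives in pattern search methods. *SIAM J. Optim.*, 2007.
- A. Ding, T. H. Tran, L. N. Vicente. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567, 2026.
- M. Dodangeh, L. N. Vicente. Worst case complexity of direct search under convexity. *Math. Program.*, 2016.
- E. Dolan, R. M. Lewis, V. Torczon. On the local convergence of pattern search. *SIAM J. Optim.*, 2003.
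- K. J. Dzahini, F. Rinaldi, C. W. Royer, D. Zeffiro. Direct-search methods in the year 2025: theoretical guarantees and algorithmic paradigms. arXiv:2403.05322, 2025.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
- E. Hazan, K. Levy. Bandit convex optimization: towards tight bounds. *NeurIPS*, 2014.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- M. Hough, L. Roberts. Model-based derivative-free methods for convex-constrained optimization. *SIAM J. Optim.*, 2022.
- S. Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. *AISTATS*, 2020.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- T. Kolda, R. M. Lewis, V. Torczon. Stationarity results for generating set search for linearly constrained optimization. *SIAM J. Optim.*, 2006.
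- J. Konečný, P. Richtárik. Simple complexity analysis of simplified direct search. arXiv:1410.0390, 2014.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- R. M. Lewis, V. Torczon. Pattern search methods for linearly constrained minimization. *SIAM J. Optim.*, 2000.
- Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, 1957.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

---

# Supplementary Material

**Outline.** Appendices A to D prove Theorems 1 to 4, in that order. In Appendices A to C, the horizon $T$ is large and we may take $U=B\operatorname{diam}\mathcal D$. The complement of $\mathcal E$ contributes $O(\sqrt T)$ to the expected regret, so it suffices to prove the upper bounds on $\mathcal E$.

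## A The Interior Case

### A.1 Preliminary Results

**Proof of Lemma 1.** Call a *batch* the observations made at one point during one iteration. At most $T$ batches are opened. Since the noise is i.i.d., we may let each newly opened batch read its noise from its own independent sequence.

Let $\mathcal E$ be the event that, for each of these $T$ sequences and each $n\le T$, the mean of the first $n$ terms is at most $\sqrt{3.2\,\sigma^2\log T/n}$ in absolute value. By the subgaussian maximal inequality, a given sequence violates this for some $n\in[1.05^i,1.05^{i+1})$ with probability at most $2T^{-1.6/1.05}\le2T^{-1.52}$. A union bound over the $T$ sequences and $O(\log T)$ ranges gives $\mathbb P(\mathcal E^c)=O(T^{-1/2})$.

Write $\rho=\rho(\alpha_k)$. Since $\log(2/\delta)\ge\frac43\log T$, a mean of $N_k$ samples has error at most $\sqrt{0.075}\,\rho<\rho/3$ on $\mathcal E$. This proves (3) for tests of full length.

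For FDS-Seq, $w^2=\frac{20}3\sigma^2\log T\,(1/n_0+1/n_v)$, so that
$$|\hat D-D|\le\sqrt{6.4\,\sigma^2\log T\,(1/n_0+1/n_v)}\le0.98\,w .$$
At an early stop, $|\hat D-\rho|\ge w$. Hence $D-\rho$ has the sign of $\hat D-\rho$, and $|D-\rho|\ge w/50$. ∎

**Lemma 7.** *There is $H$, depending only on $\mathcal D$ and $\mathbb D$, such that for all $x\in\mathcal D$ and $\alpha>0$ one can write*
$$x_\star-x=\sum_{v\in\mathbb D\cap\mathcal T(x,\alpha)}\lambda_vv+e,\qquad\lambda_v\ge0,\quad\sum_v\lambda_v\le H\|x_\star-x\|,\quad\|e\|\le H\alpha .$$
*Each $v$ in the sum satisfies $x+\alpha v\in\mathcal D$.*

*Proof.* The vector $x_\star-x$ violates each inequality defining $\mathcal T(x,\alpha)$ by at most $\alpha$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities, and the constant depends only on their matrix. The projection of $x_\star-x$ on the cone is therefore within $H\alpha$ of $x_\star-x$.

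This projection has norm at most $\|x_\star-x\|$. By Assumption 2 and Carathéodory's theorem, it is a nonnegative combination of linearly independent vectors of $\mathbb D\cap\mathcal T(x,\alpha)$. There are finitely many cones and finitely many such families, so one constant $H$ suffices.

Finally, a step $\alpha v$ does not reduce the slacks that are at most $\alpha$, and it reduces the others by at most $\alpha$. ∎

**Proof of Lemma 2.** Put $M=2c+\beta/2$. By (3) and smoothness,
$$-\nabla f(z_j)^\top v\le Ms_j\qquad\text{for all }v\in\mathbb D\text{ with }z_j+s_jv\in\mathcal D.\tag{4}$$
Let $r=\|z_j-x_\star\|$. Strong convexity, Lemma 7 and (4) give
$$\Delta(z_j)+\tfrac a2r^2\le-\nabla f(z_j)^\top(x_\star-z_j)\le HMs_jr+Hs_j(\|g_\star\|+\beta r).$$
Maximizing over $r$ yields $\Delta(z_j)\le H^2(M+\beta)^2s_j^2/(2a)+H\|g_\star\|s_j$. ∎

### A.2 Regret Bound

**Proof of Theorem 1.** On $\mathcal E$ the values of the iterates are nonincreasing. By Lemma 2, the iterates of stage $j\ge1$ satisfy $\Delta(x_k)\le Cs_j^2$. The same holds in stage 0, since $\Delta\le U$.

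Each move gains at least $cs_j^2/3$. Stage $j$ thus has $O(1)$ iterations and $O(s_j^{-4}\log T)$ evaluations. Since $g_\star=0$, a point $y$ evaluated in this stage satisfies
$$\Delta(y)\le\tfrac\beta2\|y-x_\star\|^2\le\beta\big(2\Delta(x_k)/a+s_j^2\big),\tag{5}$$
which is $O(s_j^2)$. Splitting the stages at any step size $s>0$ gives $R_T\le C(s^{-2}\log T+Ts^2)$. Take $s=(\log T/T)^{1/4}$. ∎

## B The Boundary Case

### B.1 Intermediate Results

**Proof of Lemma 3.** Write $\Delta=h+F$, where $h(x)=g_\star^\top(x-x_\star)$ is nonnegative on $\mathcal D$. With $r=\|x-x_\star\|$, we have
$$\tfrac a2r^2\le F(x)\le\tfrac\beta2r^2,\qquad\|\nabla F(x)\|\le\beta r,\qquad\nabla F(x)^\top(x-x_\star)\ge ar^2 .$$
In particular $\sqrt F$ is $\beta/\sqrt{2a}$-Lipschitz on $\mathcal D$.

*Choice of $j_0$.* By Lemma 2, descent and strong convexity, there is a constant $j_0$ such that all iterates and feasible trial points of stages $j\ge j_0$ lie within $\gamma/(2\beta)$ of $x_\star$. We also require $4cs_{j_0}<\gamma$, and take $T$ large enough that $\tau\le s_{j_0}$. Stages $j\le j_0$ have at most $3U/(cs_j^2)$ moves, so items 2 and 3 hold for them.

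From stage $j_0$ on, the derivative of $f$ along any tested segment differs from $g_\star^\top v$ by at most $\gamma/2$. By (3), ascending moves are never accepted, so $h$ is nonincreasing along the iterates. A feasible descending step gains at least $\gamma s_j/2$, so it cannot be rejected when
$$4\rho(s_j)<\gamma s_j.\tag{6}$$
For $j\ge j_0$, condition (6) holds if $s_j\ge\tau$, and also if $s_j>4c\tau^2/\gamma$.

*Item 1.* Let $j\ge j_0$ satisfy (6). No descending step is feasible at $z_j$. Apply Lemma 7 at $(z_j,s_j)$ and take the inner product with $g_\star$:
$$h(z_j)+\sum_v\lambda_v\,g_\star^\top v=-g_\star^\top e\le BHs_j .$$
All terms on the left are nonnegative. Therefore
$$h(z_j)\le BHs_j,\qquad\sum_{v\text{ ascending}}\lambda_v\le BHs_j/\gamma.\tag{7}$$
If moreover $s_j\ge\tau$, then (4) gives $-\nabla F(z_j)^\top v\le Ms_j$ for the neutral directions in the decomposition. With $r=\|z_j-x_\star\|$,
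$$ar^2\le-\nabla F(z_j)^\top(x_\star-z_j)\le HMs_jr+\beta r\,(BH/\gamma+H)\,s_j .$$
Hence $r\le Cs_j$.

*Item 2.* Fix $j>j_0$ and put $\bar s=\max(s_j,\tau)$. Let $i<j$ be the last stage with $s_i\ge\tau$. Then $i\ge j_0$ and $s_i\le\bar s/\theta$.

By item 1, $\sqrt{F(z_i)}\le C\bar s$. By (7), all descending moves after $z_i$ have total length at most $h(z_i)/\gamma\le C\bar s$. Accepted neutral moves decrease $F$. Since $\sqrt F$ is Lipschitz, the iterates of stage $j$ satisfy $F\le C\bar s^2$.

Next, apply (7) at the last stage before $j$ that satisfies (6). Its step size is at most $\max(s_j,4c\tau^2/\gamma)/\theta$. The iterates of stage $j$ thus satisfy $h\le C(s_j+\tau^2)$. A trial point costs at most $Bs_j$ more than its iterate, which proves item 2.

*Item 3.* If $s_j\ge\tau^2$, then $h\le Cs_j$ during stage $j$. Each descending move lowers $h$ by at least $\gamma s_j$, so there are $O(1)$ of them. Each neutral move lowers $F$ by at least $c\bar s^2/3$, while $0\le F\le C\bar s^2$. Every run of consecutive neutral moves therefore has length $O(1)$. ∎

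**Proof of Lemma 4.** Let $p_n$ be the density of $S^n(\xi)$ for uniform $\xi$, extended by zero on $[1,\infty)$. For $u\in[0,1)$,
$$p_{n+1}(u)=\theta\sum_{i\ge0}p_n(\theta(u+i)).$$
By induction, $p_n$ is nonincreasing. Comparing the terms $i\ge1$ with an integral gives $p_{n+1}(0)\le\theta p_n(0)+1$, so $p_n\le1/(1-\theta)$. The set of $\xi$ for which $S^n(\xi)<t/(n+1)^2$ for some $n$ thus has measure at most $2t/(1-\theta)$. Let $t\to0$. ∎

### B.2 Regret Bounds

**Proof of Theorem 2(a).** By Theorem 1 we may assume $g_\star\ne0$. By Lemma 3 with $\tau=0$, stage $j$ has $O(s_j^{-4}\log T)$ evaluations, each of cost $O(s_j)$. Hence $R_T\le C(s^{-3}\log T+Ts)$ for every $s>0$. Take $s=(\log T/T)^{1/4}$. ∎

**Proof of Theorem 2(b).** We work on $\mathcal E$. Let $q_j=s_j/\sqrt2$ be the amount transferred by a step in stage $j$. Using Lemma 3, enlarge $j_0$ so that the step along $v_0=(e_2-e_3)/\sqrt2$ is feasible at $z_j$ for all $j\ge j_0$. This choice depends neither on $x_0$ nor on $T$.

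*The remainder stays large.* The fractional part $\xi_j$ of $y^{(1)}/q_j$ is the same at all iterates and trial points $y$ of stage $j$. By (2), each evaluation in this stage costs at least $\mu\xi_jq_j$.

The direction $(e_2-e_1)/\sqrt2$ is descending. For $j\ge j_0$, Lemma 3 therefore gives $z_j^{(1)}<q_j$. It follows that $z_j^{(1)}=\xi_jq_j$ and $\xi_{j+1}=S(\xi_j)$. Moreover,
$$\xi_{j_0}=\Big(x_0^{(1)}+\sum_{i<j_0}k_iq_i\Big)\Big/q_{j_0}\ \bmod1$$
for some integers with $|k_i|\le3U/(cs_i^2)$. These integers are random, but they range over a finite set that depends neither on $x_0$ nor on $T$. Apply Lemma 4 to each possible choice. For almost every $x_0$, we obtain a deterministic $c_0>0$, independent of $T$, such that $\xi_j\ge c_0/(j+1)^2$ in every stage $j\ge j_0$ that is reached.

*The step size shrinks slowly.* Every completed stage $j\ge j_0$ uses $\Omega(s_j^{-4}\log T)$ evaluations. For FDS-Plan this is immediate. For FDS-Seq, consider the test of $v_0$ in the unsuccessful iteration. This direction is neutral, so $D=F(z_j)-F(z_j+s_jv_0)$, and Lemma 3 gives $|D|\le Cs_j^2$. Either the test has full length, or Lemma 1 gives $w\le Cs_j^2$. In both cases $n_{v_0}=\Omega(s_j^{-4}\log T)$.

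Consequently, every stage reached by time $T$ has $s_j=\Omega(T^{-1/4})$ and $j=O(\log T)$. The stages before $j_0$ use $O(\log T)$ evaluations, and every other evaluation costs $\Omega(T^{-1/4}/\log^2T)$. Since $\mathbb P(\mathcal E)\to1$, the result follows. ∎

## C The Best Allocation of Samples

### C.1 Upper Bound

**Proof of Theorem 3(a).** Suppose $g_\star\ne0$. By Lemma 3, a stage with $s_j\ge\tau^2$ costs at most $Cs_j\max(s_j,\tau)^{-4}\log T$ in total. These terms decrease geometrically on both sides of $s_j\approx\tau$, so their sum is $O(\tau^{-3}\log T)$. Every later evaluation costs $O(\tau^2)$. Thus
$$R_T\le C(\tau^{-3}\log T+T\tau^2)=O\big(T^{3/5}(\log T)^{2/5}\big).$$

If $g_\star=0$, the stages with $s_j\ge\tau$ cost $O(\tau^{-2}\log T)$, as in Theorem 1. Every later evaluation costs $O(\tau^2)$ by Lemma 2, descent and (5). ∎

### C.2 Lower Bound

**Proof of Theorem 3(b).** Let $\Delta_\pm=f_\pm-\min_{\mathcal D}f_\pm$ and $R^\pm=\sum_{t\le T}\Delta_\pm(y_t)$. Let $\mathbb P_\pm$ be the laws of $(y_1,\dots,y_T)$ under the two functions.

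*No point is good for both functions.* Set $u=a\eta/(8\beta)\le\eta$. For large $T$, the points $x_\star\mp u(e_2-e_3)$ are feasible. Since $g_\star^\top(e_2-e_3)=0$ and $\sin(u/\eta)\ge u/(2\eta)$, evaluating at these points gives
$$\min f_\pm\le f(x_\star)+\beta u^2-\frac{a\eta u}4=f(x_\star)-\frac{a^2\eta^2}{64\beta}.$$
As $f_++f_-=2f\ge2f(x_\star)$, every sequence of evaluations satisfies
$$R^++R^-\ge\frac{a^2}{32\beta}\,T\eta^2.\tag{8}$$

*Large steps are costly.* Since $1/\theta$ is an integer, every point $y$ evaluated in stage $j$ has $y^{(1)}\in x_0^{(1)}+q_j\mathbb Z$, whatever moves were made. Hence $y^{(1)}\ge q_jS^j(\xi_0)$, where $\xi_0=x_0^{(1)}/q_0\bmod1$. Fix $x_0$ such that the conclusion of Lemma 4 holds for $\xi_0$.

If $q_j>\eta^2$, then $j=O(\log T)$. In all cases, therefore,
$$q_j\le\eta^2+C_1y^{(1)}\log^2T .$$
Here and below, $C_1,C_2,C_3$ do not depend on $T$ or on the scheme. By (2) and $\min f_+\le f(x_\star)$, we have $\mu y^{(1)}\le\Delta_+(y)+a\eta^2/2$. Writing $j(t)$ for the stage at time $t$, we obtain
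$$\sum_{t\le T}q_{j(t)}\le C_2\,(R^++T\eta^2)\log^2T.\tag{9}$$

*Small steps are uninformative.* Let $x_{k(t)}$ be the iterate at time $t$. Subtracting a constant from all observations of an iteration does not affect the scheme. We may thus generate $\mathbb P_\pm$ by giving it the observations
$$f_\pm(y_t)-f_\pm(x_{k(t)})+\epsilon_t .$$
The two means differ by $2(\psi(y_t)-\psi(x_{k(t)}))$. This is at most $\min(2a\eta^2,\ a\eta q_{j(t)})$ in absolute value, so its square is at most $2a^2\eta^3q_{j(t)}$. The chain rule, data processing and (9) give
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac{a^2\eta^3}{\sigma^2}\,\mathbb E_+\sum_{t\le T}q_{j(t)}\le C_3\,\eta^3\big(\mathbb E_+R^++T\eta^2\big)\log^2T .$$

Note that $T\eta^2=T^{3/5}(\log T)^{-4/5}$. If $\mathbb E_+R^+\ge T\eta^2$, we are done. Otherwise the divergence is at most $2C_3$, because $T\eta^5\log^2T=1$. The inequality of Bretagnolle and Huber (1979) states that the measure $\min(\mathbb P_+,\mathbb P_-)$ has mass at least $\frac12e^{-\mathrm{KL}}$. Integrating (8) against this measure gives
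$$\mathbb E_+R^++\mathbb E_-R^-\ge\frac{a^2e^{-2C_3}}{64\beta}\,T\eta^2 .\qquad∎$$

## D Optimal Regret on Every Polytope

In this appendix, $C$ denotes a universal constant.

### D.1 Intermediate Results

**Proof of Lemma 5.** The maximum in (1) is attained, since $P$ is bounded and has nonempty interior. Put
$$\kappa=2d/\alpha^2,\qquad \ell_i=\|A\nu_i\|,\qquad u_i=A\nu_i/\ell_i,\qquad t_i(y)=b_i-\nu_i^\top y .$$

Use $(z,\Sigma)$ as variables, with $\Sigma=A^2$. Shrinking $\Sigma$ decreases every constraint function at first order, so the Karush–Kuhn–Tucker conditions hold. They give multipliers $\lambda_i\ge0$ with
$$A^{-2}=\kappa I+\sum_i\frac{\lambda_i}{\ell_i}\nu_i\nu_i^\top,\qquad\kappa(x-z)=\sum_i\lambda_i\nu_i,\qquad\lambda_it_i(z)=\lambda_i\ell_i.\tag{10}$$
Multiplying the first identity by $A^2$ and taking traces gives $d=\kappa\|A\|_F^2+\sum_i\lambda_i\ell_i$. Hence, for all $y\in P$,
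$$0\le\sum_i\lambda_it_i(y)=d-\kappa\|A\|_F^2-\kappa(x-z)^\top(y-z).\tag{11}$$
Taking $y=x$ yields
$$\|A\|_F^2+\|z-x\|^2\le\alpha^2/2,\qquad\sum_i\lambda_it_i(x)\le d .$$
Also $\|Ae\|\le\|A\|_F\,|e|_{\mathcal V}$, because $\mathcal V$ contains an orthonormal eigenbasis of $A$.

If $|e|_{\mathcal V}\le1$, then $\nu_i^\top(z+Ae)=\nu_i^\top z+\ell_iu_i^\top e\le b_i$. Moreover $\|z+Ae-x\|\le\|z-x\|+\|A\|_F\le\alpha$. This proves item 1.

For $y\in Q$ we have $-(x-z)^\top(y-z)\le\alpha\|x-z\|-\|x-z\|^2\le\alpha^2/4$. By (11), $\sum_i\lambda_it_i(y)\le3d/2$. The first identity in (10) also gives
$$A^{-1}(y-x)=\kappa A(y-x)+\sum_i\lambda_i\big(t_i(x)-t_i(y)\big)u_i .$$
Since the slacks $t_i(x)$ and $t_i(y)$ are nonnegative,
$$|e^\top A^{-1}(y-x)|\le\Big(\kappa\alpha\|A\|_F+d+\tfrac32d\Big)|e|_{\mathcal V}\le\Big(\sqrt2+\tfrac52\Big)d\,|e|_{\mathcal V}\le4d\,|e|_{\mathcal V}.\qquad∎$$

**Proof of Lemma 6.** On $Q$, let $\phi(y)=f(y)-f(x)-g^\top(y-x)$. This function is $\beta\alpha$-Lipschitz and takes values in $[0,\beta\alpha^2/2]$. Extend it to $\mathbb R^d$ by composing it with the projection on $Q$, which preserves both properties. For a standard Gaussian vector $G$, define
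$$X(G)=\frac{g^\top AG}\omega+\frac{\phi(z+AG/\omega)-\phi(z-AG/\omega)}2 .$$
Gaussian integration by parts gives
$$\mathbb E[X(G)G]=\frac{A(g+\bar g)}\omega,\qquad\text{where }\bar g=\mathbb E\,\nabla\phi(z+AG/\omega)\text{ and }\|\bar g\|\le\beta\alpha .$$
Let $e=\frac1N\sum_nY_nG_n-\mathbb E[X(G)G]$. Then $\hat g-g=\bar g+\omega A^{-1}e$. By Lemma 5,
$$\max_{y\in Q}|(\hat g-g)^\top(y-x)|\le\beta\alpha^2+4d\omega\,|e|_{\mathcal V}.\tag{12}$$

Put $W'=W+\beta\alpha^2$, and call a draw *retained* if $|G|_{\mathcal V}\le\omega$. For a retained draw, both evaluated points lie in $Q$. Hence $|g^\top AG|/\omega\le W$ and $|X(G)|\le W'$, and $Y$ equals $X(G)$ plus a centered $\sigma$-subgaussian noise. Every vector of Euclidean norm $\omega$ is retained, so $\|Ag\|\le W$.

*Bias.* Let $Z=(m'+d)/\delta$, so that $\omega=4\sqrt{\log Z}$. Since $m'>d$ and $\delta\le1/4$, we have $Z\ge\max(12,4d)$. A draw is discarded with probability at most
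$$2(m'+d)e^{-\omega^2/2}\le Z^{-7}.$$
For $u\in\mathcal V$, the Cauchy–Schwarz inequality gives
$$|u^\top\mathbb Ee|=\big|\mathbb E[\mathbf 1_{\text{discarded}}\,X(G)\,u^\top G]\big|\le Z^{-7/2}\Big(\frac{\sqrt3\,W}\omega+\frac{\beta\alpha^2}4\Big)\le Z^{-7/2}W' .$$
Thus $4d\omega\,|\mathbb Ee|_{\mathcal V}\le4\sqrt{\log Z}\,Z^{-5/2}W'\le W'/16$.

*Fluctuations.* The variable $Y_nu^\top G_n$ is the sum of a function of $G_n$ bounded by $\omega W'$ and a noise that is $\omega\sigma$-subgaussian given $G_n$. After centering, it is $\omega(W'+\sigma)$-subgaussian. A union bound over $\mathcal V$ shows that
$$|e-\mathbb Ee|_{\mathcal V}\le\omega^2(W'+\sigma)/\sqrt N$$
except with probability $2(m'+d)e^{-\omega^2/2}\le\delta^7$. By the choice of $N$, this gives $4d\omega\,|e-\mathbb Ee|_{\mathcal V}\le(W'+\eta)/16$.

The right side of (12) is then at most $\beta\alpha^2+W'/8+\eta/16\le(W+\eta)/8+2\beta\alpha^2$. ∎

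**Lemma 8.** *Consider an iteration of FDS-Cut at $(x,\alpha)$ whose polls satisfy the bound of Lemma 6 and whose test satisfies (3).*

1. *Every point of $Q_l=P_l\cap\mathcal B(x,\alpha)$ costs at most $\eta_l+2\Delta(x)+4\beta\alpha^2$.*
2. *If the iteration is unsuccessful, then $\Delta(x)\le41(\beta+c)^2\alpha^2/a$.*

*Proof.* Each cut is strictly satisfied at $x$, so every $P_l$ contains $x$ and has nonempty interior. Write $g=\nabla f(x)$ and $\rho=\rho(\alpha)$, and let
$$\chi=\max_{y\in\mathcal D\cap\mathcal B(x,\alpha)}-g^\top(y-x)\ \ge0$$
be attained at $y^\circ$. By smoothness, $\chi\le\Delta(x)+\beta\alpha^2/2$.

Let $W_l$ and $E_l$ be the maxima over $Q_l$ of $|g^\top(y-x)|$ and $|(\hat g_l-g)^\top(y-x)|$. We show by downward induction that
$$W_l\le\eta_l+\chi+3\beta\alpha^2,\qquad E_l\le\eta_l/4+\chi/8+3\beta\alpha^2.\tag{13}$$
By Lemma 6, the first inequality implies the second. The first holds for $l=2j$, because
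$$-\chi\le g^\top(y-x)\le f(y)-f(x)\le U=\eta_{2j}.$$
If (13) holds at level $l\ge1$, then every $y\in Q_{l-1}$ satisfies
$$-\chi\le g^\top(y-x)\le\eta_l/4+E_l\le\eta_{l-1}+\chi+3\beta\alpha^2 .$$
This completes the induction. Item 1 follows from $\Delta(y)\le\Delta(x)+W_l+\beta\alpha^2/2$.

For item 2, suppose that $\chi>9(\beta+c)\alpha^2$. Whenever $y^\circ\in Q_l$, (13) gives $\hat g_l^\top(y^\circ-x)\le-\chi+E_l\le\eta_l/4$. So $y^\circ$ survives every cut, and $g^\top(\hat y-x)\le-\chi+2E_0$. Therefore
$$f(x)-f(\hat y)\ge\tfrac34\chi-\tfrac12\rho-\tfrac{13}2\beta\alpha^2>2\rho,$$
and $\hat y$ is accepted. An unsuccessful iteration must thus have $\chi\le9(\beta+c)\alpha^2$.

Let $r=\|x-x_\star\|$. If $r\le\alpha$, then $\Delta(x)\le\chi$, and item 2 follows from $a\le\beta$. Otherwise, the point $x+\alpha(x_\star-x)/r$ shows that $-g^\top(x_\star-x)\le\chi r/\alpha$. Strong convexity then gives
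$$\Delta(x)\le\frac{\chi r}\alpha-\frac a2r^2\le\frac{\chi^2}{2a\alpha^2}\le\frac{41(\beta+c)^2\alpha^2}a.\qquad∎$$

### D.2 Regret Bound

**Proof of Theorem 4.** Feasibility follows from item 1 of Lemma 5.

Let the algorithm run past time $T$, and consider the iterations begun by that time. Each completed iteration uses at least two evaluations, so there are at most $T$ such iterations, each with at most $2T$ polls. Given the past, a poll violates Lemma 6 with probability at most $\delta^7$. Each empirical mean in a test is accurate to $\rho/4$ except with probability $\delta$. All these iterations therefore satisfy the hypotheses of Lemma 8, except with probability
$$2T^2\delta^7+2T\delta\le3/T .$$
We work on this event. By (3), every move decreases $f$.

*Number of iterations.* Put $\rho_j=\rho(s_j)=4^{-j}U$. The iterates of stage $j$ satisfy $\Delta(x_k)\le164\,\Gamma\rho_j$. For $j\ge1$ this follows from Lemma 8, and for $j=0$ from $\Gamma\ge1$. Each move gains at least $\rho_j/3$, so each stage has at most $C\Gamma$ iterations.

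A test in stage $j$ takes at least $\sigma^2/\rho_j^2$ evaluations. A stage completed by time $T$ thus has $16^j\le TU^2/\sigma^2$. Hence at most $C\Lambda$ stages, and at most $C\Gamma\Lambda$ iterations, are begun.

*Cost of the evaluations.* Assign the precision $\eta_l$ to the evaluations of poll $l$, and the precision $\eta_0$ to those of the test. An evaluation of precision $\eta_l$ takes place in $Q_l$. Since $\beta s_j^2\le\Gamma\rho_j$ and $\rho_j\le\eta_l$, Lemma 8 bounds its cost by $C\Gamma\eta_l$.

Every poll has $m'\le m+2T$, so $\omega^2\le C\Lambda$. An iteration therefore makes at most $Cd^2\Lambda^3(1+\sigma^2/\eta_l^2)$ evaluations of precision $\eta_l$.

Fix $\bar\eta>0$. The evaluations of precision at most $\bar\eta$ cost at most $C\Gamma\bar\eta T$ in total. Within one iteration, the others cost at most
$$C\Gamma d^2\Lambda^3\sum_{l:\ \bar\eta<\eta_l\le U}\Big(\eta_l+\frac{\sigma^2}{\eta_l}\Big)\le C\Gamma d^2\Lambda^3\Big(U+\frac{\sigma^2}{\bar\eta}\Big).$$
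Summing over the iterations,
$$R_T\le C\Gamma\bar\eta T+C\Gamma^2d^2\Lambda^4\Big(U+\frac{\sigma^2}{\bar\eta}\Big).$$
The choice $\bar\eta=\sigma d\Lambda^2\sqrt{\Gamma/T}$ gives the stated bound. ∎
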